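# Sharp Limits on Identification of the Average Treatment Effect with an Invalid Instrumental Variable under Logistic Treatment Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument that violates the exclusion restriction can still identify the average effect of a binary treatment, if it shifts the probability of treatment by the same amount at every level of the unmeasured confounder. We ask what it reveals when it shifts the log odds by the same amount, as in logistic regression. We show that the observed regressions then never identify the effect, whatever the instrument, and we find the exact size of the bias that escapes detection. Let the confounder change the odds of treatment by a factor of at most $\Gamma$ and the mean outcome by at most $R$. With a continuous instrument, the largest bias compatible with a perfect fit of the usual heteroscedasticity restrictions is

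$$\frac R\pi\arcsin\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.$$

We describe all confounders that can hide in this way, give inner and outer bounds for arbitrary data, and treat instruments with finitely many values. The proofs rest on a correspondence between logistic confounding and free probability.

**Keywords:** Average treatment effect, Exclusion restriction, Free convolution, Instrumental variable, Sensitivity analysis

## 1. Introduction

Instrumental variable (IV) methods address unmeasured confounding, but they usually require that the instrument have no direct effect on the outcome. Lewbel (2012, 2018) and Tchetgen Tchetgen, Sun and Walter (2021) showed that heteroscedasticity of the treatment can replace this exclusion restriction. Sun, Cui and Tchetgen Tchetgen (2022) developed the idea into a nonparametric formula for the average treatment effect (ATE), with multiply robust and machine learning estimators. Their treatment model is additive in the instrument and the confounder. They acknowledge that this is awkward for a probability, and they reparameterize the model so that a common risk difference respects the unit interval.

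Later work has largely kept an additive structure (Chen and Cui, 2026) or adopted a multiplicative one (Liu et al., 2026). The odds ratio scale, on which binary treatments are ordinarily modeled, has received little attention. Tchetgen Tchetgen et al. (2021, Section 4.5) treat it, but they assume that the instrument is independent of the confounder among the untreated, which randomization does not ensure. To our knowledge, it has not been determined what a randomized but invalid IV reveals under a logistic treatment model.

One might hope that overidentification tests would expose any error caused by using the wrong scale. We show that they need not, even with a continuum of instrument values and arbitrarily weak confounding. Our first contribution is the sharp bound on this hidden bias, together with a description of every confounder that produces it. Our second contribution concerns arbitrary data. We show that hidden bias can be added to any logistic model. We also show that a continuous invalid IV shortens the worst-case sensitivity interval by a factor between $\pi/2$ and $\pi$. The analytic tools are classical. They are the harmonic Schwarz lemma, the conjugate variables of Voiculescu (1993, 1998) and the subordination theorem of Biane (1998).

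Section 2 sets out the model. Section 3 determines the hidden bias, Section 4 treats arbitrary data, and Section 5 treats discrete instruments. Section 6 discusses limitations. All proofs are in Appendix A.

## 2. Preliminaries

We observe an outcome $Y$, a binary treatment $A$, an instrument $Z$ with values in an arbitrary set, and covariates $X$. Let $U$ be unmeasured and let $Y(z,a)$ denote potential outcomes, with $Y=Y(Z,A)$. We work within a stratum of $X$ and omit it from the notation. The first two assumptions are those of Sun et al. (2022), for a general instrument.

**Assumption 1.** For all $z$ and $a$, $Y(z,a)\perp A\mid Z=z,U$ and $Y(z,a)\perp Z\mid U$. Moreover $Z\perp U$.

**Assumption 2.** $E(Y\mid A,Z,U)=\beta A+\theta_1(Z)+\xi$, where $\xi=\xi(U)$ has mean zero.

Thus $\beta$ is the conditional ATE and $\theta_1$ is an unrestricted direct effect. The third assumption replaces their additive treatment model.

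**Assumption 3.** $\operatorname{logit}P(A=1\mid Z,U)=\theta_2(Z)+L$, where $L=L(U)$ and $\theta_2$ is unrestricted.

For finite $\Gamma\ge1$ and $R\ge0$, let $\mathcal M(\Gamma,R)$ be the set of models satisfying Assumptions 1–3 in which $L$ lies in an interval of length $\log\Gamma$ and $\xi$ lies in an interval of length $R$. Here $\Gamma$ is the sensitivity parameter of Rosenbaum (2002). The observed regressions are

$$\mu(z)=P(A=1\mid Z=z)\in(0,1),\qquad m(a,z)=E(Y\mid A=a,Z=z).$$

Write $\sigma^2(z)=\mu(z)\{1-\mu(z)\}$, and let $\Delta(z)=m(1,z)-m(0,z)$ be the unadjusted contrast. Then $\operatorname{Cov}(A,Y\mid Z)=\sigma^2(Z)\Delta(Z)$.

Heteroscedasticity methods rest on the restriction

$$\operatorname{Cov}(A,Y\mid Z)=\beta^\dagger\sigma^2(Z)+\rho^\dagger\quad\text{almost surely},\tag{1}$$

and report the slope $\beta^\dagger$. The intercept $\rho^\dagger$ is read as the amount of confounding. With more than two instrument values, (1) is testable.

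A first-order calculation suggests why the logistic model is special. With a smooth inverse link $H$ and weak confounding, the confounder contributes about $H'\{\theta_2(Z)\}\operatorname{Cov}(\xi,L)$ to the left side of (1). For the identity link this is an intercept. For the logit link $H'=H(1-H)$, so it is a slope and resembles a treatment effect. We will show that the resemblance can be exact.

### 2.1 The identified set

Put $V=e^{-L}$ and $t_z=e^{\theta_2(z)}$. After shifting $\theta_2$ we may assume $1\le V\le\Gamma$. Define

$$M(t)=E\left(\frac t{t+V}\right),\qquad C(t)=E\left(\frac{\xi\,t}{t+V}\right).$$

The function $M$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. We call $c=C\circ M^{-1}$ the *confounding profile* of $(V,\xi)$. Let $\mathcal C(\Gamma,R)$ be the set of profiles arising in $\mathcal M(\Gamma,R)$. This set is closed under multiplication by constants in $[-1,1]$.

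Since $Z\perp U$, we have $\mu(z)=M(t_z)$ and $\operatorname{Cov}(A,\xi\mid Z=z)=C(t_z)$. Therefore

$$\sigma^2(Z)\{\Delta(Z)-\beta\}=c\{\mu(Z)\}\quad\text{almost surely}.\tag{2}$$

Let $\mathcal I(\Gamma,R)$ be the set of $\beta$ for which (2) holds with some $c\in\mathcal C(\Gamma,R)$. It contains the true effect whenever the true model is in $\mathcal M(\Gamma,R)$. The next lemma gives the converse.

**Lemma 1.** *Every $\beta\in\mathcal I(\Gamma,R)$ is the effect in a member of $\mathcal M(\Gamma,R)$ that reproduces the law of $Z$ and the regressions $(\mu,m)$. If*

$$E\{|Y-m(A,Z)|\mid A,Z\}\ge2R\quad\text{almost surely},\tag{3}$$

*that member can be chosen to reproduce the entire law of $(Y,A,Z)$.*

Thus $\mathcal I(\Gamma,R)$ is the set identified by the regressions. Under (3), it is also the set identified by the full observed law.

We call the instrument *rich* if the support of $\mu(Z)$ has an accumulation point in $(0,1)$. It suffices that $\mu(Z)$ be continuously distributed, however short its range.

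## 3. Bias that passes every specification test

Define

$$\lambda=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad \kappa(\Gamma)=\frac1\pi\arcsin\lambda=\frac2\pi\arctan\Gamma^{1/4}-\frac12 .$$

**Theorem 1.** *The function $p\mapsto bp(1-p)$ belongs to $\mathcal C(\Gamma,R)$ if and only if $|b|\le R\kappa(\Gamma)$. Consequently, with $J=[\beta^\dagger-R\kappa(\Gamma),\ \beta^\dagger+R\kappa(\Gamma)]$:*

*(i) For any instrument, if (1) holds with $\rho^\dagger=0$, then $\mathcal I(\Gamma,R)\supseteq J$.*

*(ii) For a rich instrument, if (1) holds and $\mathcal I(\Gamma,R)$ is nonempty, then $\rho^\dagger=0$ and $\mathcal I(\Gamma,R)=J$.*

Part (ii) says that under logistic selection with a rich instrument, the heteroscedasticity restriction can hold only if its slope equals the unadjusted contrast. The method then reports no confounding and makes no correction. Its error can be any number up to $R\kappa(\Gamma)$ in absolute value, and no larger.

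The result passes to the population ATE $\gamma=E\{\beta(X)\}$. Suppose that the conditions of (ii) hold in every stratum, and let $\gamma^\dagger=E\{\beta^\dagger(X)\}$. Then $|\gamma^\dagger-\gamma|\le R\kappa(\Gamma)$. Both extremes are attained, because one extremal pair $(V,\xi)$ serves all strata.

Under (3), the two extreme models have the same observed law. At that law, a confidence interval with coverage $1-\alpha$ throughout the model must contain both $\gamma^\dagger\pm R\kappa(\Gamma)$ with probability at least $1-2\alpha$, at every sample size.

### 3.1 The confounders that can hide

We next describe all solutions, requiring only that $\xi$ be square integrable. For a compactly supported density $f$ with $\int f^3<\infty$, let

$$h_f(l)=\text{p.v.}\int\coth\left(\frac{l-l'}2\right)f(l')\,dl'.$$

**Theorem 2.** *Let $L$ lie in an interval of length $\delta=\log\Gamma>0$. Let $E\xi=0$, $E\xi^2<\infty$ and $b\ne0$. The profile is $p\mapsto bp(1-p)$ if and only if $L$ has a density $f$ with $\int f^3<\infty$ and $E(\xi\mid L)=b\,h_f(L)$. In that case*

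$$\operatorname{Var}\{E(\xi\mid L)\}=\frac{b^2}3\left(1+4\pi^2\int f^3\right),\tag{4}$$

*and hence*

$$|b|\le\operatorname{sd}(\xi)\,\frac{\sqrt3\,\delta}{\sqrt{\delta^2+4\pi^2}}.$$

*Equality holds exactly when $L$ is uniform on an interval of length $\delta$ and $\xi=b\,h_f(L)$.*

Hiding therefore requires no unusual distribution of the confounder. Every bounded, compactly supported density admits an outcome function that hides it. On the other hand, a confounder with finitely many classes cannot produce hidden bias when the instrument is rich.

The function $h_f$ is a hyperbolic analogue of Voiculescu's conjugate variable, and (4) parallels his formula for free Fisher information. The additive counterpart of the $L^3$ criterion is known; see Mingo and Speicher (2017, Chapter 8).

## 4. Arbitrary observed data

When $\Delta(Z)$ is not constant, we must compare models whose latent distributions are unrelated. Adding independent latent log odds does not help, because it alters the profiles. Adding them *freely*, in the sense of Voiculescu (1987), preserves both profiles.

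**Theorem 3.** $\ \mathcal C(\Gamma_1,R_1)+\mathcal C(\Gamma_2,R_2)\subseteq\mathcal C(\Gamma_1\Gamma_2,\ R_1+R_2)$.

**Corollary 1.** *For any observed regressions:*

*(i) For any instrument, if $\beta\in\mathcal I(\Gamma_0,R_0)$, then*

$$[\beta-R\kappa(\Gamma),\ \beta+R\kappa(\Gamma)]\subseteq\mathcal I(\Gamma_0\Gamma,\ R_0+R).$$

*(ii) For a rich instrument, if $\beta_j\in\mathcal I(\Gamma_j,R_j)$ for $j=1,2$, then*

$$|\beta_1-\beta_2|\le(R_1+R_2)\,\kappa(\Gamma_1\Gamma_2).$$

*Neither statement holds for all data with a better function in place of $\kappa$.*

By (i), every compatible effect is surrounded by an interval of compatible effects as soon as both sensitivity parameters exceed the values needed to fit it. In this sense the regressions never identify the effect.

By (ii), the diameter of $\mathcal I(\Gamma,R)$ is at most $2R\kappa(\Gamma^2)=(4R/\pi)\arctan\lambda$. Combining this with Theorem 1, for any rich instrument,

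$$\frac{R\lambda}\pi\le\frac R\pi\arcsin\lambda\le\sup_m\ \tfrac12\operatorname{diam}\mathcal I(\Gamma,R)\le\frac{2R}\pi\arctan\lambda\le\frac{2R\lambda}\pi.\tag{5}$$

Without an instrument the half-length is $R\lambda$, as we show next. This gives the factors $\pi/2$ and $\pi$ stated in the introduction.

## 5. Instruments with finitely many values

**Theorem 4.** *Let $\Gamma>1$ and $R>0$.*

*(i) If $Z$ is constant, then $\mathcal I(\Gamma,R)=[\Delta-R\lambda,\ \Delta+R\lambda]$.*

*(ii) If $Z$ is binary and $\Delta(0)=\Delta(1)=\beta^\dagger$, then $\mathcal I(\Gamma,R)$ contains every $\beta$ with $|\beta-\beta^\dagger|\le R\lambda/(1+\lambda^2)$.*

*(iii) There are constants $K_\Gamma$ and $D_\Gamma$, depending only on $\Gamma$, with the following property. If (1) holds and the support of $\mu(Z)$ contains at least $K\ge K_\Gamma$ points of $(0,1)$, then every $\beta\in\mathcal I(\Gamma,R)$ satisfies*

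$$|\beta-\beta^\dagger|\le R\left\{\kappa(\Gamma)+D_\Gamma\frac{\log K}K\right\}.$$

The bound in (iii) is uniform in the location and spacing of the instrument values. Part (ii) covers the binary instruments of Sun et al. (2022). When the two contrasts agree and $\Gamma=2$, such an instrument shortens the interval by less than 3%, however strong it is.

### 5.1 Comparison with existing bounds

Part (i) is an elementary bound of Cornfield type, included as a benchmark; see Ding and VanderWeele (2014) for related inequalities. Olivas-Martinez and Tchetgen Tchetgen (2026) obtain sharp IV bounds under the marginal sensitivity model, but they retain the exclusion restriction. Table 1 evaluates our formulas.

**Table 1.** Half-length of the identified set, in units of $R$.

| $\Gamma$ | No instrument (exact) | Binary, equal contrasts (at least) | Rich, (1) holds (exact) | Rich, any data (at most) |
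|---|---|---|---|---|
| 1.5 | 0.101 | 0.100 | 0.032 | 0.064 |
| 2 | 0.172 | 0.167 | 0.055 | 0.108 |
| 4 | 0.333 | 0.300 | 0.108 | 0.205 |
| 9 | 0.500 | 0.400 | 0.167 | 0.295 |

Theorem 1 also yields a Cornfield condition. Suppose that the unadjusted contrast equals $dR>0$ at every value of a rich instrument. It is compatible with a null effect if and only if

$$d<\tfrac12\quad\text{and}\quad\Gamma\ge\tan^4\left(\frac\pi4+\frac{\pi d}2\right).$$

For $d=0.1$ the threshold is $3.59$, against $1.49$ without an instrument.

## 6. Discussion

Identification with an invalid IV depends on the scale of the treatment model, and a good fit of (1) does not validate that scale. We suggest reporting a logistic sensitivity interval alongside heteroscedasticity-based estimates.

Several questions remain open. We have not found the exact identified set when $\Delta(Z)$ varies, so a gap of at most a factor of two remains in (5). We do not know whether the rate in Theorem 4(iii) is optimal. The outer bounds are population statements that rely on analytic continuation, and we make no claim about the sample size needed to exploit them. Finally, a parametric model for $\theta_2$ would preserve the outer bounds but might invalidate the inner ones.

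## Appendix A. Proofs

We use the following published results. Write $\mathbb C^+$ for the open upper half-plane.

**(F1) Harmonic Schwarz lemma** (Axler, Bourdon and Ramey, 2001, Chapter 6). If $v$ is real and harmonic on the unit disc, $|v|\le1$ and $v(0)=0$, then $|v(\zeta)|\le(4/\pi)\arctan|\zeta|$.

Suppose that $u$ is harmonic on the disc with values in an interval of length $\ell$. Applying the lemma to $\{u(\zeta)-u(-\zeta)\}/\ell$ gives

$$|u(r)-u(-r)|\le(4\ell/\pi)\arctan r,\qquad0<r<1.$$

**(F2) Nevanlinna representation** (Donoghue, 1974, Chapter II). A holomorphic $F$ with $\operatorname{Im}F\ge0$ on $\mathbb C^+$ has a unique representation

$$F(t)=a_0+a_1t+\int\left(\frac1{y-t}-\frac y{1+y^2}\right)d\tau(y),$$

with $a_0$ real, $a_1\ge0$ and $\tau$ a positive measure. The measure vanishes on any open interval across which $F$ continues analytically with real values.

**(F3) Subordination** (Biane, 1998; Belinschi and Bercovici, 2007, Theorem 3.3). For a law $\nu$ on $(0,\infty)$, let $\psi_\nu(z)=\int zw/(1-zw)\,d\nu(w)$. Let $\nu_1\boxtimes\nu_2$ be the spectral law of $W_1^{1/2}W_2W_1^{1/2}$, where $W_1,W_2$ are free positive operators with laws $\nu_1,\nu_2$. There are holomorphic self-maps $\omega_1,\omega_2$ of $\mathbb C\setminus[0,\infty)$, commuting with conjugation and preserving $\mathbb C^+$, such that $\psi_{\nu_1\boxtimes\nu_2}=\psi_{\nu_j}\circ\omega_j$ for $j=1,2$.

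The functions $M$ and $C$ are holomorphic on $\Omega=\widehat{\mathbb C}\setminus[-\Gamma,-1]$. They satisfy $M(0)=0$, $M(\infty)=1$ and $C(0)=C(\infty)=0$. Since $\operatorname{Im}\{t/(t+V)\}=V\operatorname{Im}t/|t+V|^2$, for nonreal $t$ we have

$$\frac{\operatorname{Im}C(t)}{\operatorname{Im}M(t)}=\frac{E(\xi V|t+V|^{-2})}{E(V|t+V|^{-2})}\in[\inf\xi,\ \sup\xi].\tag{A1}$$

For $\Gamma>1$, put

$$s=\Gamma^{1/4}\left(\frac{t+1}{t+\Gamma}\right)^{1/2},\qquad\zeta=\frac{s-1}{s+1},\qquad r=\frac{\Gamma^{1/4}-1}{\Gamma^{1/4}+1},$$

with the principal square root. The map $t\mapsto s$ takes $\Omega$ conformally onto the right half-plane, so $t\mapsto\zeta$ takes it onto the unit disc. The latter map commutes with conjugation and takes $\mathbb C^+$ onto the upper half-disc. It takes $[0,\infty]$ increasingly onto $[-r,r]$. Finally, $\arctan r=\pi\kappa/2$, where $\kappa=\kappa(\Gamma)$.

### Proof of Lemma 1

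Let $(V,\xi)$ have a profile satisfying (2). Take $U=(V,\xi)$ independent of $Z$, and generate $A$ from Assumption 3 with $t_z=M^{-1}\{\mu(z)\}$. This reproduces the law of $(A,Z)$.

Let $\bar\xi(a,z)=E(\xi\mid A=a,Z=z)$. By (2),

$$\bar\xi(1,z)-\bar\xi(0,z)=c\{\mu(z)\}/\sigma^2(z)=\Delta(z)-\beta.$$

Hence $m(a,z)-\bar\xi(a,z)=\beta a+\theta_1(z)$ for some function $\theta_1$. Setting $Y=m(A,Z)+\xi-\bar\xi(A,Z)$ satisfies Assumption 2 and reproduces $m$.

Now assume (3) and $R>0$. Under the observed law, let $S=\operatorname{sign}\{Y-m(A,Z)\}$ and

$$k(Y,A,Z)=\frac{S-E(S\mid A,Z)}{E\{|Y-m(A,Z)|\mid A,Z\}}.$$

Then $E(k\mid A,Z)=0$, $E(kY\mid A,Z)=1$ and $|k|\le1/R$. Given $(A,Z,U)$, draw $Y$ from the density $1+\{\xi-\bar\xi(A,Z)\}k$ relative to its observed conditional law. This density is nonnegative, gives mean $m+\xi-\bar\xi$, and averages to one over $U$ given $(A,Z)$. If $R=0$, use the observed conditional law itself.

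In each case, generate $Y(z,a)$ from the constructed law at $(a,z,U)$ using an independent uniform variable. Assumption 1 then holds. ∎

### Proof of Theorem 1

If $\Gamma=1$, then $C\equiv0$ and $\kappa=0$, so the first assertion is immediate. Let $\Gamma>1$.

*Necessity.* If $c(p)=bp(1-p)$, then $C=bM(1-M)$ on $(0,\infty)$, and hence on $\Omega$. For nonreal $t$,

$$\frac{\operatorname{Im}C}{\operatorname{Im}M}=b(1-2\operatorname{Re}M)=:u.$$

By (A1) and continuity, the harmonic function $u$ takes values in an interval of length $R$ throughout $\Omega$. In the coordinate $\zeta$, $u(-r)=b$ and $u(r)=-b$. By (F1),

$$2|b|\le(4R/\pi)\arctan r=2R\kappa.$$

*Sufficiency.* Define on $\Omega$

$$M_*=\frac12+\frac{\arctan\zeta}{\pi\kappa},\qquad F_\pm=\frac{M_*}2\pm\kappa M_*(1-M_*).$$

Then $M_*=0$ at $t=0$ and $M_*=1$ at $t=\infty$. The arctangent maps the unit disc onto the strip $|\operatorname{Re}w|<\pi/4$ and preserves the sign of the imaginary part. Thus $|1-2\operatorname{Re}M_*|<1/(2\kappa)$, and on $\mathbb C^+$,

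$$\operatorname{Im}F_\pm=\left\{\tfrac12\pm\kappa(1-2\operatorname{Re}M_*)\right\}\operatorname{Im}M_*>0.$$

The functions $F_\pm$ are holomorphic on $\Omega$ and real on $\Omega\cap\mathbb R$. Also $F_\pm(0)=0$ and $F_\pm(\infty)=1/2$. By (F2),

$$F_\pm(t)=\frac12-\int_{[1,\Gamma]}\frac{d\tau_\pm(v)}{t+v}$$

for finite positive measures $\tau_\pm$. Evaluation at $t=0$ shows that $d\nu_\pm=v^{-1}d\tau_\pm$ has mass $1/2$. Hence $F_\pm(t)=\int t/(t+v)\,d\nu_\pm(v)$.

Define $(V,\xi)$ by $P(V\in dv,\ \xi=\pm R/2)=\nu_\pm(dv)$. Then $E\xi=0$ and

$$M=F_++F_-=M_*,\qquad C=\tfrac R2(F_+-F_-)=R\kappa M(1-M).$$

Multiplying $\xi$ by constants in $[-1,1]$ gives every $|b|\le R\kappa$.

*Parts (i) and (ii).* Under (1), equation (2) becomes

$$c\{\mu(Z)\}=b\,\sigma^2(Z)+\rho^\dagger,\qquad b=\beta^\dagger-\beta.\tag{A2}$$

Sufficiency now gives (i). For (ii), continuity extends (A2) to the support of $\mu(Z)$ in $(0,1)$. So the zeros of $C-bM(1-M)-\rho^\dagger$ accumulate in $\Omega$, and this function vanishes identically. Evaluation at $t=0$ gives $\rho^\dagger=0$. Necessity and (i) then give $\mathcal I(\Gamma,R)=J$. ∎

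### Proof of Theorem 2

*Step 1: an integral identity.* For $0<\operatorname{Im}w<2\pi$, let $G(w)=E\coth\{(w-L)/2\}$. For $0<y<\pi$, write $G(x+iy)=a_y(x)-ig_y(x)$. Then

$$g_y(x)=E\,k_y(x-L),\qquad k_y(x)=\frac{\sin y}{\cosh x-\cos y}>0,\qquad\int k_y=2(\pi-y).$$

Because $L$ is bounded, $G^3-G$ decays exponentially as $|\operatorname{Re}w|\to\infty$, uniformly in $\operatorname{Im}w$. It is real on the line $\operatorname{Im}w=\pi$. By Cauchy's theorem, its integral along $\operatorname{Im}w=y$ is real. Taking imaginary parts gives

$$3\int a_y^2\,g_y=\int g_y^3+2(\pi-y).\tag{A3}$$

*Step 2: the density exists.* Suppose that $C=bM(1-M)$, and put $h=E(\xi\mid L)/b$. At $t=-e^{-w}$,

$$\frac t{t+V}=\frac12-\frac12\coth\frac{w-L}2.$$

Since $Eh=0$, it follows that

$$E\left(h\coth\frac{w-L}2\right)=\frac{G(w)^2-1}2.$$

Imaginary parts give $E\{h\,k_y(x-L)\}=a_y(x)g_y(x)$. By the Cauchy–Schwarz inequality, $a_y^2g_y\le E\{h^2k_y(x-L)\}$. Integrating and using (A3), we obtain $\int g_y^3\le6\pi Eh^2$ for all $y$.

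As $y\downarrow0$, the measures $g_y(x)\,dx/(2\pi)$ converge weakly to the law of $L$. By weak compactness in $L^3(\mathbb R)$, this law has a density $f\in L^3(\mathbb R)$.

*Step 3: properties of $h_f$.* Let $L$ have any compactly supported density $f\in L^3(\mathbb R)$. The function $\coth(w/2)-2/w$ is holomorphic for $|\operatorname{Im}w|<2\pi$. We may therefore apply M. Riesz's theorem that the truncated Hilbert transforms and conjugate Poisson integrals of an $L^3$ function converge in $L^3$ to its Hilbert transform (Stein and Weiss, 1971). It shows that, in $L^3$ on bounded intervals, the truncated integrals defining $h_f$ converge and $a_y\to h_f$. Also $g_y\to2\pi f$ in the same sense.

Outside a large interval, $a_y$ is uniformly bounded and $g_y=O(ye^{-|x|})$. Letting $y\downarrow0$ in (A3) and using Hölder's inequality gives

$$Eh_f(L)^2=\frac13+\frac{4\pi^2}3\int f^3.\tag{A4}$$

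Let $L'$ be an independent copy of $L$, and let $\phi$ be continuously differentiable. Symmetrizing the truncated integrals and passing to the limit gives

$$E\{h_f(L)\phi(L)\}=\frac12E\left[\{\phi(L)-\phi(L')\}\coth\frac{L-L'}2\right].$$

Taking $\phi=1$ shows that $Eh_f(L)=0$. For $\phi(l)=t/(t+e^{-l})$, direct calculation gives

$$\{\phi(l)-\phi(l')\}\coth\frac{l-l'}2=\phi(l)\{1-\phi(l')\}+\phi(l')\{1-\phi(l)\}.$$

Hence $E\{h_f(L)\,t/(t+V)\}=M(t)\{1-M(t)\}$. This proves the "if" assertion.

*Step 4: conclusion.* In the setting of Step 2, Step 3 shows that $E[\{h-h_f(L)\}/(t+V)]=0$ for all $t>0$. A finite signed measure on $[1,\Gamma]$ is determined by its Stieltjes transform, so $h=h_f(L)$ almost surely. Equation (4) is then (A4).

Finally, $\operatorname{Var}(\xi)\ge\operatorname{Var}\{E(\xi\mid L)\}$, with equality exactly when $\xi$ is a function of $L$. Hölder's inequality gives $\int f^3\ge\delta^{-2}$, with equality exactly for a uniform density on an interval of length $\delta$. ∎

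### Proof of Theorem 3

The argument transfers each $\xi_j$ to a common latent variable, in the manner of Biane's Markov kernels.

Let $(V_j,\xi_j)$ have transforms $M_j,C_j$ and profile $c_j\in\mathcal C(\Gamma_j,R_j)$, with $e_j\le\xi_j\le e_j+R_j$. Let $\nu_j$ be the law of $1/V_j$, and let $1/V$ have law $\nu_1\boxtimes\nu_2$. The operator inequalities $\Gamma_j^{-1}\le W_j\le1$ imply

$$(\Gamma_1\Gamma_2)^{-1}\le W_1^{1/2}W_2W_1^{1/2}\le1.$$

Thus $1\le V\le\Gamma_1\Gamma_2$. Let $M$ be the transform of $V$.

Since $M_j(t)=-\psi_{\nu_j}(-t)$, (F3) gives

$$M=M_j\circ\tilde\omega_j,\qquad\tilde\omega_j(t)=-\omega_j(-t).$$

The map $\tilde\omega_j$ preserves both $\mathbb C^+$ and $(0,\infty)$. On $(0,\infty)$ it equals $M_j^{-1}\circ M$, so it tends to $0$ at $0$ and to $\infty$ at $\infty$.

Put $F_j=(C_j-e_jM_j)\circ\tilde\omega_j$. By (A1), both $F_j$ and $R_jM-F_j$ have nonnegative imaginary part on $\mathbb C^+$. Their sum is

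$$R_jM(t)=R_j-R_jE\{V/(t+V)\}.$$

By uniqueness in (F2), $F_j$ has no linear term, and its representing measure is dominated by that of $R_jM$. Hence there is a function $0\le\chi_j\le R_j$ such that

$$F_j(t)=\text{constant}+E\{\chi_j(V)\,t/(t+V)\}.$$

The constant is zero because $F_j(0+)=0$. With $\tilde\xi_j=e_j+\chi_j(V)$, we obtain

$$E\{\tilde\xi_j\,t/(t+V)\}=C_j\{\tilde\omega_j(t)\}=c_j\{M(t)\},\qquad t>0.$$

Letting $t\to\infty$ gives $E\tilde\xi_j=0$. The pair $(V,\tilde\xi_1+\tilde\xi_2)$ therefore has profile $c_1+c_2$, and its second component lies in an interval of length $R_1+R_2$. ∎

### Proof of Corollary 1

For (i), let $c$ satisfy (2) with effect $\beta$, and let $|b|\le R\kappa(\Gamma)$. By Theorems 1 and 3, $c(p)+bp(1-p)$ belongs to $\mathcal C(\Gamma_0\Gamma,R_0+R)$. It satisfies (2) with effect $\beta-b$.

For (ii), let $c_1,c_2$ be the corresponding profiles. By Theorem 3, $c_1-c_2\in\mathcal C(\Gamma_1\Gamma_2,R_1+R_2)$. By (2), this difference equals $(\beta_2-\beta_1)p(1-p)$ on the support of $\mu(Z)$ in $(0,1)$. Richness and the identity theorem extend the equality to all $p\in(0,1)$, and Theorem 1 gives the bound.

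For the last assertion, take a rich instrument with constant $\Delta$. Theorem 1(ii) shows that (i) is attained with $(\Gamma_0,R_0)=(1,0)$, and that (ii) is attained with $(\Gamma_2,R_2)=(1,0)$. ∎

### Proof of Theorem 4

Write $\delta=\log\Gamma$.

*(i), outer bound.* The bias $\Delta-\beta$ equals $E(\xi\mid A=1)-E(\xi\mid A=0)$. The likelihood ratio of these two laws of $U$ is proportional to $e^L$, so it lies in $[a,a\Gamma]$ for some $a\in[1/\Gamma,1]$. By convexity, their total variation distance is at most

$$\frac{(a\Gamma-1)(1-a)}{a(\Gamma-1)}\le\lambda,$$

where the maximum occurs at $a=\Gamma^{-1/2}$. Thus $|\Delta-\beta|\le R\lambda$.

*(i), attainment, and (ii).* Let $U$ be Bernoulli$(q)$, with $L=\delta U$ and $\xi=R(U-q)$. Choose $\theta_2(z)$ to reproduce $\mu(z)$, and let $p_{z0}<p_{z1}$ be the two latent treatment probabilities. Put

$$w_z=\operatorname{logit}q+\log\frac{1-p_{z1}}{1-p_{z0}}+\frac\delta2.$$

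Then $w_z$ is continuous in $q$, and $|w_z-\operatorname{logit}q|<\delta/2$. By Bayes' rule, the bias at level $z$ is $Rg(w_z)$, where

$$g(w)=\operatorname{expit}(w+\delta/2)-\operatorname{expit}(w-\delta/2).$$

The function $g$ is even and decreasing in $|w|$.

With one level, the intermediate value theorem gives a $q$ with $w_z=0$, and $g(0)=\lambda$. With two levels, it gives a $q$ with $w_0+w_1=0$. The two biases then agree, and $|w_0|=|w_1-w_0|/2<\delta/2$. Their common value is at least $Rg(\delta/2)=R\lambda/(1+\lambda^2)$. Multiplying $\xi$ by constants in $[-1,1]$ gives all smaller biases.

*(iii).* By scaling, take $R=1$. We work in the coordinate $\zeta$, and write $\lesssim$ for inequality up to a constant depending only on $\Gamma$.

The variable $x=2\zeta/(1+\zeta^2)=(s^2-1)/(s^2+1)$ is a Möbius function of $t$. It sends $0$ and $\infty$ to $-\lambda$ and $\lambda$. It sends each $-v\in[-\Gamma,-1]$ to $1/a$ for some $a\in[-1,1]$. Therefore

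$$\frac t{t+v}=\frac{(1-a\lambda)\{2\zeta+\lambda(1+\zeta^2)\}}{2\lambda(1-2a\zeta+\zeta^2)},\qquad
\operatorname{Im}\frac t{t+v}=\frac{(1-a^2\lambda^2)(1-|\zeta|^2)\operatorname{Im}\zeta}{\lambda\,|1-2a\zeta+\zeta^2|^2}.$$

Since $(1-|\zeta|)^2\le|1-2a\zeta+\zeta^2|\le4$, we obtain

$$|M|+|C|\lesssim(1-|\zeta|)^{-2},\qquad(1-|\zeta|)\,|\operatorname{Im}\zeta|\lesssim|\operatorname{Im}M|.\tag{A5}$$

Let $F=C-bM(1-M)-\rho^\dagger$, with $b=\beta^\dagger-\beta$. By (A2), $F$ has $K$ distinct zeros in $[-r,r]$, and $|\rho^\dagger|\le1+|b|$. Set

$$\epsilon=\frac{28\log K}{(1-r)K},$$

and take $K$ large enough that $\epsilon<(1-r)/4$. By (A5), $|F|\lesssim(1+|b|)\epsilon^{-4}$ on $|\zeta|\le1-\epsilon$.

Divide $F$ by the Blaschke product of this smaller disc formed from the $K$ zeros. Put $r_1=(1-2\epsilon)/(1-\epsilon)$ and $r_2=r/(1-\epsilon)$. On $|\zeta|\le1-2\epsilon$, each Blaschke factor has modulus at most

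$$\frac{r_1+r_2}{1+r_1r_2}=1-\frac{(1-r_1)(1-r_2)}{1+r_1r_2}\le1-\frac{\epsilon(1-r)}4.$$

The maximum principle gives $|F|\lesssim(1+|b|)\epsilon^{-4}K^{-7}$ there. By Cauchy's estimate, $|F'|\lesssim(1+|b|)\epsilon^{-5}K^{-7}$ on $|\zeta|\le1-3\epsilon$. Since $F$ is real on the real axis, (A5) yields, at nonreal points of that disc,

$$\left|\frac{\operatorname{Im}F}{\operatorname{Im}M}\right|\le\eta(1+|b|),\qquad\eta\lesssim\epsilon^{-6}K^{-7}\lesssim K^{-1}.$$

Now $b(1-2\operatorname{Re}M)=(\operatorname{Im}C-\operatorname{Im}F)/\operatorname{Im}M$. By (A1) and continuity, this harmonic function takes values in an interval of length $1+2\eta(1+|b|)$ on $|\zeta|<1-3\epsilon$. Applying (F1) on that disc gives

$$|b|\le\{1+2\eta(1+|b|)\}\,\frac2\pi\arctan\frac r{1-3\epsilon}\le\frac2\pi\arctan\frac r{1-3\epsilon}+\eta(1+|b|).$$

For $K$ large enough that $\eta\le1/2$, this implies $|b|\le2$. Substituting back gives $|b|-\kappa\lesssim\epsilon+\eta\lesssim(\log K)/K$. ∎
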